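# Approximating Max Objectives with Arbitrary Shared Rank Weights for Committee Selection and $k$-Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $k$ facilities, or a committee of size $k$, in an arbitrary metric space where each client pays $w_1$ times the distance to its nearest chosen facility, plus $w_2$ times the distance to its second nearest, and so on. The weights are nonnegative and shared by all clients, but are otherwise arbitrary. We prove that a simple rule, in which the worst-off client repeatedly opens its nearest unopened facility, approximates the minimum possible maximum client cost within a factor of $4e+5<16$. One run of the rule achieves this for all $k$ at once. A variant meets any feasible collection of individual cost limits within the same factor. We also show that, under the Exponential Time Hypothesis and with $k$ part of the input, the polynomial-time approximation threshold of both Max-Sum and Sum-Max is exactly 3. Under that hypothesis, the better simultaneous approximations that Han and Anshelevich proved to exist cannot be found efficiently.

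## 1 Introduction

In metric facility location we are given a set $\mathcal C$ of $n$ clients and a multiset $\mathcal F$ of $m$ possible facilities in a metric space, and we must open a set $A\subseteq\mathcal F$ of $k$ facilities. Reading clients as voters and facilities as candidates turns this into committee selection. The quality of $A$ depends on two modeling choices: how a client evaluates $k$ facilities, and how the evaluations of different clients are combined.

Han and Anshelevich [17] considered taking a sum or a maximum at each of these two levels. They proved that every two of the resulting four objectives admit a solution close to optimal for both. They left open how far one can go with other cost functions, and what can be achieved in polynomial time.

Many natural client costs are neither a sum nor a maximum. A resident may use the nearest clinic on most days and a more distant one when it is closed. A voter may care about her closest representative, and also about the median member, whose vote decides motions. Such preferences are captured by ordered weighted averages [27, 25]. For a point $i$ and a multiset $S$, let $d_q(i,S)$ be the $q$-th smallest distance from $i$ to an element of $S$.

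**Definition 1.1.** Let $w_1,\dots,w_m\ge 0$. The *ordered cost* with these weights is
$$f(i,S)=\sum_{q=1}^{|S|}w_q\,d_q(i,S)\qquad(|S|\le m).$$
We write $\text{Max-}f(A)=\max_{i\in\mathcal C}f(i,A)$ and $\text{Sum-}f(A)=\sum_{i\in\mathcal C}f(i,A)$.

Unit weights give the objectives Max-Sum and Sum-Sum of [17]. Putting all the weight on rank $k$ gives Max-Max and Sum-Max. Putting it all on rank 1 gives $k$-supplier and $k$-median.

**Definition 1.2.** A solution has *simultaneous approximation ratio* $\alpha$ for a collection of objectives if it is within a factor $\alpha$ of the optimum of each one.

When only one rank has positive weight, a bound on Max-$f$ says that every client needs a certain number of facilities within a certain radius. Classical algorithms are built on this covering condition. With several ranks, a client can compensate for a long distance at one rank by short distances at others, and different clients may do so differently. Treating the ranks separately is too wasteful. For example, if $w_q=2^{-q}$, a cost limit of 1 permits $d_q$ to be about $2^{q-1}$, but using that allowance at every rank costs about $k/2$. Ordered costs also need not satisfy the triangle inequality for committees used in [17]. Our main question is whether a constant approximation exists that does not depend on the weights.

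### 1.1 Our Contributions

Throughout, let $\gamma=4e+5\approx 15.87$. Our algorithms are given the distances and the weights. Table 1 summarizes the results. ETH denotes the Exponential Time Hypothesis.

| Objective | Polynomial-time ratio | Hardness |
|---|---|---|
| Max-$f$, arbitrary shared nonnegative weights | **$\gamma$ (Corollary 3.3.1)** | $3-\varepsilon$ unless P = NP [19] |
| Max-Sum | 3 [17] | **$3-\varepsilon$ under ETH (Theorem 4.1)** |
| Sum-Max | 3 [17] | **$3-\varepsilon$ under ETH (Theorem 4.2)** |

*Table 1: New results are in bold. In the hardness results, $k$ is part of the input.*

**Every ordered cost.** We show that letting the worst-off client choose the next facility is a $\gamma$-approximation for Max-$f$. The weights may rise, fall and vanish in any pattern. The rule is deterministic and opens exactly $k$ facilities.

**Simultaneous guarantees.** The rule does not use $k$, so for a fixed weight sequence it produces one ranking of the facilities whose every prefix is a $\gamma$-approximation. A variant handles a separate cost limit for each client: if some committee meets all $n$ limits, it meets each within a factor $\gamma$. For any $h$ ordered costs whose Max objectives have positive optima, we also come within a factor $O(h)$ of the best simultaneous ratio that the instance allows.

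**Max-Sum and Sum-Max.** The optimum of Sum-Sum is easy to compute and is a 3-approximation for all four objectives of [17]. Assuming ETH, we prove that no polynomial-time algorithm achieves a smaller constant for Max-Sum alone or for Sum-Max alone. This determines the best efficient simultaneous ratio for five of the six pairs studied there.

### 1.2 Related Work

Simultaneous approximation for a single facility was studied by Han, Jerrett and Anshelevich [18], and for several facilities in [17]. Gruszecki and Anshelevich [14] showed that the Sum-Sum optimum is a $(3-2/k)$-approximation for total cost under any mixture of max-type and average-type clients.

For Max-$f$, earlier algorithms depend on the shape of the weights. Gonzalez [13] analyzed farthest-first traversal for $k$-center, and our rule is its analogue for ordered costs. Hochbaum and Shmoys [19] gave the optimal factor 3 for $k$-supplier, and Plesník [23] handled clients with different priorities. Constant factors for a single rank $q$ are due to Chaudhuri, Garg and Ravi [8] and Khuller, Pless and Sussmann [20]. The closest work we know is that of Deng [10], in which each client pays a symmetric norm of its connection distances. Among ordered costs, this covers weights that are nondecreasing up to some rank and zero afterwards. To our knowledge, no constant approximation for Max-$f$ was known for arbitrary weights.

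For Sum-$f$ with nonincreasing weights, Byrka, Skowron and Sornat [3] obtained a constant approximation from the fault-tolerant $k$-median algorithm of Hajiaghayi et al. [16]. Caragiannis, Shah and Voudouris [5] studied single-rank costs when only the voters' rankings are known. Ordered $k$-median and minimum-norm clustering [4, 6, 7] are different problems: they sort the clients, each of whom uses only its nearest facility.

Our objective also appears in probability. If $W(p)=\sum_{q=p+1}^k w_q$, then $f(i,A)=\int_0^\infty W(|A\cap B(i,r)|)\,dr$, where $B(i,r)$ is the closed ball. Thus minimizing Max-$f$ is a discrete form of finding a majorizing measure [26]. Borst et al. [2] compute such measures by convex programming for a class of convex integrands. Here $W$ is an arbitrary nonincreasing function with $W(k)=0$.

Our proofs use several standard devices. Lemma 3.1 is a Vitali-type covering argument. The randomly shifted radii in Theorem 3.2 were used with farthest-first traversal by Dasgupta and Long [9]. The reduction for Max-Sum combines hashing, as in color coding [1], with the idea of making one element for each inconsistent list of answers, which comes from hardness proofs for set cover [11, 21].

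## 2 Extending Farthest-First Traversal to Ordered Costs

We treat copies of a facility as distinct elements at distance zero. The rule takes a real *offset* $\lambda_i$ for each client. Offsets are needed only for individual cost limits, and they are all zero in our other applications.

**Definition 2.1 (Worst-off rule).** Let $A_0=\emptyset$. In round $t=1,\dots,m$:

1. Choose a client $x_t$ maximizing $f(i,A_{t-1})-\lambda_i$. We call $x_t$ the *picker* of round $t$.
2. Let $a_t$ be a facility nearest to $x_t$ in $\mathcal F\setminus A_{t-1}$, and set $A_t=A_{t-1}\cup\{a_t\}$.

Ties are broken arbitrarily, and a client may pick many times. The committee of size $k$ is $A_k$. For the analysis, we also define $x_{m+1}$ by step 1.

The rule runs in polynomial time. We use two immediate properties of order statistics. For $q\le |S|$,
$$|d_q(i,S)-d_q(j,S)|\le d(i,j),\tag{1}$$
$$d_q(i,S')\le d_q(i,S)\quad\text{whenever }S\subseteq S'.\tag{2}$$

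Fix $k\le m$, and let $W(p)=\sum_{q=p+1}^{k}w_q$. For $1\le t\le k+1$ and $0\le p\le t-1$, define the *partial score*
$$H(t,p)=\sum_{q=1}^{p}w_q\,d_q(x_t,A_{t-1})-\lambda_{x_t}.$$
The quantity we want to bound is
$$H(k+1,k)=\max_{i\in\mathcal C}\big(f(i,A_k)-\lambda_i\big).$$

The rule compares only total costs. Our first lemma shows that it nevertheless controls every partial score, with an error that involves only the remaining ranks.

**Lemma 2.1.** If $1\le s\le t\le k+1$ and $0\le p\le s-1$, then
$$H(t,p)\le H(s,p)+W(p)\,d(x_s,x_t).$$

*Proof.* Since $x_s$ was chosen in round $s$,
$$\sum_{q=1}^{s-1}w_q\,d_q(x_t,A_{s-1})-\lambda_{x_t}\le\sum_{q=1}^{s-1}w_q\,d_q(x_s,A_{s-1})-\lambda_{x_s}.$$
For $p<q\le s-1$, property (1) gives $d_q(x_s,A_{s-1})-d_q(x_t,A_{s-1})\le d(x_s,x_t)$. These ranks have total weight at most $W(p)$. Moving their terms to the right, we obtain
$$\sum_{q=1}^{p}w_q\,d_q(x_t,A_{s-1})-\lambda_{x_t}\le H(s,p)+W(p)\,d(x_s,x_t).$$
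By (2), the left side is at least $H(t,p)$. ∎

The second lemma passes from pickers to the facilities they open.

**Lemma 2.2.** Let $z$ be a client. If at least $q$ of the rounds before round $t$ have their picker within distance $D$ of $z$, then
$$d_q(z,A_{t-1})\le 2D+d_q(z,\mathcal F).$$

*Proof.* Let $r=d_q(z,\mathcal F)$, and fix $q$ facilities within distance $r$ of $z$. If all of them belong to $A_{t-1}$, we are done. Otherwise one of them was available in every round before $t$. In each such round $s$ with $d(x_s,z)\le D$, we therefore have $d(x_s,a_s)\le D+r$, and so $d(z,a_s)\le 2D+r$. These rounds open at least $q$ distinct facilities. ∎

## 3 A Constant Approximation for Every Ordered Cost

### 3.1 Bounding the Max objective

For a list $x_1,\dots,x_{k+1}$ of clients, let $X_{-\tau}$ be the multiset of the $k$ entries other than entry $\tau$. We compare both the optimum and our solution with the values $f(x_\tau,X_{-\tau})$, which measure how spread out the list is.

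We begin with the optimum. For every committee, some entry of the list is served by the other entries almost as well as by that committee, at all ranks at once.

**Lemma 3.1.** For any clients $x_1,\dots,x_{k+1}$ and any set $O$ of $k$ facilities, there is an index $\tau$ such that
$$d_q(x_\tau,X_{-\tau})\le 2\,d_q(x_\tau,O)\qquad\text{for all }q=1,\dots,k.$$

*Proof.* Suppose not. Then every index $t$ has a rank $q_t$ such that $d_{q_t}(x_t,X_{-t})>2R_t$, where $R_t=d_{q_t}(x_t,O)$. The ball $B(x_t,R_t)$ contains at least $q_t$ members of $O$. The ball $B(x_t,2R_t)$ contains at most $q_t$ entries of the list, including entry $t$.

Scan the indices in nonincreasing order of $R_t$, and keep $t$ if $d(x_t,x_s)>2R_s$ for every index $s$ already kept. For such a pair, $2R_s\ge R_s+R_t$, so the balls $B(x_s,R_s)$ of the kept indices are disjoint. Every entry of the list lies in $B(x_s,2R_s)$ for some kept $s$. Hence
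$$k+1\le\sum_{s\text{ kept}}q_s\le |O|=k,$$
a contradiction. ∎

Lemma 3.1 gives no control over which index is selected, so we must show that *every* picker is far from the others. For $k$-center this follows from symmetry: if a late picker is far from an early one, then the reverse also holds. For general weights, an early picker chose before the later ones existed, and they might fill precisely the ranks that were responsible for its cost.

To handle this, we grow a ball around the early picker and follow the most recent picker inside it. Lemma 2.1 compares consecutive members of this chain, and its errors form a geometric series at each rank.

**Theorem 3.2.** Let $x_1,\dots,x_{k+1}$ be the pickers of the worst-off rule. For every $\tau\in\{1,\dots,k+1\}$,
$$\max_{i\in\mathcal C}\big(f(i,A_k)-\lambda_i\big)\le(2e+2)\,f(x_\tau,X_{-\tau})+\sum_{q=1}^{k}w_q\,d_q(x_\tau,\mathcal F)-\lambda_{x_\tau}.$$

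*Proof.* Write $z=x_\tau$ and $D_q=d_q(z,X_{-\tau})$. Take any radii $0=\rho_0<\rho_1<\dots<\rho_J$ with $\rho_J\ge D_k$. We will choose them at the end. For $0\le j\le J$, define:

- $t_j$, the last of the rounds $1,\dots,k+1$ whose picker lies in $B(z,\rho_j)$;
- $p_j$, the number of ranks $q$ with $D_q\le\rho_j$.

Exactly $p_j+1$ of these rounds have their picker in $B(z,\rho_j)$, so $p_j\le t_j-1$. Also set $t_{-1}=\tau$, $p_{-1}=0$ and $\rho_{-1}=0$. Both $t_j$ and $p_j$ are nondecreasing in $j$, and
$$H(t_{-1},p_{-1})=-\lambda_z,\qquad H(t_J,p_J)=H(k+1,k).$$

Fix $j\ge0$. The pickers of rounds $t_{j-1}$ and $t_j$ are at distance at most $\rho_{j-1}+\rho_j$. By Lemma 2.1,
$$H(t_j,p_{j-1})\le H(t_{j-1},p_{j-1})+W(p_{j-1})(\rho_{j-1}+\rho_j).\tag{3}$$

Next consider a rank $q$ with $p_{j-1}<q\le p_j$. At least $q+1$ of the rounds $1,\dots,k+1$, counting round $\tau$, have their picker within distance $D_q$ of $z$. Since $D_q\le\rho_j$, none of them comes after $t_j$, so at least $q$ of them come before $t_j$. Lemma 2.2 and property (1) give
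$$d_q(x_{t_j},A_{t_j-1})\le\rho_j+2D_q+d_q(z,\mathcal F).\tag{4}$$

Combining (3) and (4),
$$H(t_j,p_j)-H(t_{j-1},p_{j-1})\le W(p_{j-1})(\rho_{j-1}+\rho_j)+\sum_{q=p_{j-1}+1}^{p_j}w_q\big(\rho_j+2D_q+d_q(z,\mathcal F)\big).$$

We sum this over $j=0,\dots,J$ and collect the coefficient of each $w_q$. Let $j(q)$ be the least $j\ge0$ with $\rho_j\ge D_q$. The weight $w_q$ occurs in $W(p_{j-1})$ exactly when $j\le j(q)$, and it occurs in the last sum exactly when $j=j(q)$. Since
$$\sum_{j=0}^{j(q)}(\rho_{j-1}+\rho_j)+\rho_{j(q)}=2\sum_{j=0}^{j(q)}\rho_j,$$
we obtain
$$H(k+1,k)+\lambda_z\le\sum_{q=1}^{k}w_q\Big(2\sum_{j=0}^{j(q)}\rho_j+2D_q+d_q(z,\mathcal F)\Big).\tag{5}$$

It remains to choose the radii. If $D_q=0$, then $j(q)=0$ and the inner sum in (5) vanishes. If this holds for every $q$, the proof is complete. Otherwise let $\delta$ be the smallest positive $D_q$. Draw $U$ uniformly from $(0,1)$ and set
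$$\rho_j=\delta\,e^{\,j-1-U}\qquad(j\ge1),$$
with $J$ large enough that $\rho_J\ge D_k$ for every value of $U$.

For a rank with $D_q>0$ we have $\rho_1<D_q$, so $\ln(\rho_{j(q)}/D_q)$ is uniform on $[0,1)$. Thus $\mathbb E[\rho_{j(q)}]=(e-1)D_q$, and
$$\mathbb E\Big[\sum_{j=0}^{j(q)}\rho_j\Big]\le\frac{e}{e-1}\,\mathbb E[\rho_{j(q)}]=e\,D_q.$$
The left side of (5) does not depend on $U$. Taking expectations proves the theorem. ∎

Our main result follows.

**Theorem 3.3.** Let $f$ be any ordered cost, and run the worst-off rule with any offsets. For every $k\le m$ and every set $O$ of $k$ facilities,
$$\max_{i\in\mathcal C}\big(f(i,A_k)-\lambda_i\big)\le\max_{i\in\mathcal C}\big(\gamma\,f(i,O)-\lambda_i\big).$$

*Proof.* Apply Lemma 3.1 to the first $k+1$ pickers and to $O$. Since the weights are nonnegative, the resulting index satisfies $f(x_\tau,X_{-\tau})\le2f(x_\tau,O)$. By (2), we also have $d_q(x_\tau,\mathcal F)\le d_q(x_\tau,O)$ for every $q\le k$. Theorem 3.2 now bounds the left side by
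$$\big(2(2e+2)+1\big)f(x_\tau,O)-\lambda_{x_\tau}=\gamma\,f(x_\tau,O)-\lambda_{x_\tau}.\qquad∎$$

### 3.2 Simultaneous guarantees

Setting all offsets to zero gives an approximation for every committee size from a single run.

**Corollary 3.3.1.** For any ordered cost $f$, one can compute in polynomial time a ranking of the facilities such that, for every $k$, its first $k$ facilities are a $\gamma$-approximation for Max-$f$ among committees of size $k$.

Nonzero offsets let us treat the cost of each client as a separate objective.

**Corollary 3.3.2.** Given an ordered cost $f$ and limits $b_i\ge0$, suppose that some set $O$ of $k$ facilities has $f(i,O)\le b_i$ for all $i$. Then one can compute in polynomial time a set $A$ of $k$ facilities with $f(i,A)\le\gamma b_i$ for all $i$.

*Proof.* Use $\lambda_i=\gamma b_i$. The right side of Theorem 3.3 is then at most zero. ∎

Next we consider several ordered costs. Unlike the four objectives of [17], their Max objectives may have no good common solution. For example, let $k=4$ and put clients at $0,1,2,M$ on a line, with two facilities at distance $1/M$ from each client. Unless a committee has one facility beside every client, its ratio for the rank-1 cost is $\Omega(M)$. If it does have one beside every client, its ratio for the rank-2 cost is $\Omega(M)$. We therefore compare with the best simultaneous ratio of the given instance.

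**Corollary 3.3.3.** Let $f_1,\dots,f_h$ be ordered costs whose Max objectives have positive optima for committees of size $k$. Let $\alpha^*$ be the best simultaneous ratio of any such committee for these objectives. One can compute in polynomial time a committee with simultaneous ratio at most $\gamma^2h\alpha^*$.

*Proof.* Let $\mathrm{OPT}_j$ be the optimum of Max-$f_j$. Corollary 3.3.1 gives values $M_j\in[\mathrm{OPT}_j,\gamma\,\mathrm{OPT}_j]$. The function $f=\sum_j f_j/M_j$ is an ordered cost, and the optimum of Max-$f$ is at most $h\alpha^*$. Running the rule on $f$ gives a committee $A$ with
$$f_j(i,A)\le M_j\,f(i,A)\le\gamma^2h\alpha^*\,\mathrm{OPT}_j\qquad\text{for all }i,j.\qquad∎$$

Finally, the analysis extends the usual relation between covering and packing to all ordered costs. Define
$$P=\max_{x_1,\dots,x_{k+1}\in\mathcal C}\ \min_\tau f(x_\tau,X_{-\tau}),\qquad Q=\max_{i\in\mathcal C}\sum_{q=1}^kw_q\,d_q(i,\mathcal F).$$

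**Corollary 3.3.4.** The optimum of Max-$f$ over committees of size $k$ lies between $\max\{P/2,\,Q\}$ and $(2e+2)P+Q$.

*Proof.* The lower bounds follow from Lemma 3.1 and property (2). For the upper bound, apply Theorem 3.2 with zero offsets to the index minimizing $f(x_\tau,X_{-\tau})$. ∎

## 4 Tight Bounds for Max-Sum and Sum-Max

Both reductions in this section put each client at distance 1 or 3 from each facility. Distinct clients are at distance 2 from one another, as are distinct facilities. Every such choice of distances is a metric.

### 4.1 Max-Sum

A *2-CSP* consists of variables over an alphabet $\Sigma$ and $k$ constraints, each listing the allowed values of a pair of distinct variables. We use the following known result.

> Assuming ETH, for every $\varepsilon>0$ and every computable function $g$, no algorithm running in time $g(k)|\Sigma|^{O(1)}$ distinguishes satisfiable 2-CSPs from those in which every assignment satisfies at most $\varepsilon k$ constraints.

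Guruswami et al. [15] proved this with some absolute constant below 1 in place of $\varepsilon$. The stated form follows by passing to the constraint–variable game and repeating it a constant number of times. This uses Rao's theorem [24] that a projection game of value at most $1-\eta$ has $t$-fold repetition of value at most $(1-\eta/2)^{\Omega(\eta t)}$, independently of the alphabet size.

**Theorem 4.1.** Assuming ETH, no polynomial-time algorithm approximates Max-Sum within a constant smaller than 3, when $k$ is part of the input.

*Proof.* Take a 2-CSP with $k$ constraints. We may assume that it has at most $2k$ variables and that every constraint allows some pair. Create a facility $(c,\alpha,\beta)$ for each constraint $c$ and each pair $(\alpha,\beta)$ that it allows. The committee size is $k$.

Let $s=4k^2$. By [12], we can construct in polynomial time a family of $O(|\Sigma|)$ maps $\phi:\Sigma\to[s]$ such that every set of at most $2k$ labels is mapped injectively by one of them.

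Say that an assignment of values in $[s]$ to the variables *agrees with* a triple $(c,u,v)$ if it gives the two variables of $c$ the values $u$ and $v$. Call a set $L\subseteq[k]\times[s]^2$ *inconsistent* if every such assignment agrees with at most $\varepsilon k$ of its triples. Create a client $(\phi,L)$ for each map $\phi$ in the family and each inconsistent set $L$. Its distance to $(c,\alpha,\beta)$ is 3 if $(c,\phi(\alpha),\phi(\beta))\in L$, and 1 otherwise. The construction takes time $g(k)|\Sigma|^{O(1)}$ for a computable $g$.

Suppose that an assignment $\sigma$ satisfies all constraints, and open the $k$ corresponding facilities. For any client $(\phi,L)$, their images under $\phi$ are distinct triples that agree with $\phi\circ\sigma$. At most $\varepsilon k$ of them lie in $L$, so Max-Sum is at most $(1+2\varepsilon)k$.

Now suppose that every assignment satisfies at most $\varepsilon k$ constraints, and let $A$ be any $k$ facilities. Choose $\phi$ injective on the labels occurring in $A$, and let $L$ be the image of $A$. Given an assignment of values in $[s]$, replace each value by its preimage among those labels, or by an arbitrary label if it has none. The triples of $L$ that agreed with the assignment belong to distinct constraints, and all of these constraints are now satisfied. Hence $L$ is inconsistent. The client $(\phi,L)$ therefore exists, and its cost for $A$ is $3k$.

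A polynomial-time approximation with ratio below $3/(1+2\varepsilon)$ would distinguish the two cases within the forbidden running time. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 4.2 Sum-Max

Here we use the following consequence of a theorem of Manurangsi [22].

> Assuming ETH, for every $\delta>0$, no polynomial-time algorithm, given a graph and an integer $\kappa\ge2$, distinguishes graphs containing a $\kappa$-clique from graphs in which every $\kappa$ vertices span at most $\delta\binom{\kappa}{2}$ edges.

**Theorem 4.2.** Assuming ETH, no polynomial-time algorithm approximates Sum-Max within a constant smaller than 3, when $k$ is part of the input.

*Proof.* Fix $\varepsilon<1/4$ with $1/\varepsilon$ a positive integer, and set $\delta=\varepsilon^4/2$. Given a graph with $N\ge\kappa$ vertices, create one facility for each edge and let $k=\binom{\kappa}{2}$. We may assume that there are at least $k$ edges.

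Choose a prime $p\in[N/\varepsilon,2N/\varepsilon]$, identify the vertices with distinct residues modulo $p$, and let $s=\lceil\varepsilon p/\kappa\rceil$. For each $(a,b)\in\mathbb Z_p^2$, create a client that *marks* the vertices $v$ with $(av+b)\bmod p<s$. The client is at distance 3 from edges with a marked endpoint, and at distance 1 from all other edges. A uniformly random client marks the vertices pairwise independently, each with probability
$$\pi=s/p\in[\varepsilon/\kappa,\,2\varepsilon/\kappa].$$

If the graph has a $\kappa$-clique, open its edges. At most a $\kappa\pi\le2\varepsilon$ fraction of the clients mark a vertex of the clique, so Sum-Max is at most $(1+4\varepsilon)p^2$.

In the other case, take any $k$ edges, and let $M\ge\kappa$ be the number of their endpoints. A random $\kappa$-subset of these endpoints contains each of the $k$ edges with probability
$$\frac{\kappa(\kappa-1)}{M(M-1)}\ge\frac{\kappa^2}{2M^2}.$$
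This probability must be at most $\delta$, so $M\ge\kappa/\varepsilon^2$. The number of endpoints marked by a random client has mean $\pi M$ and variance at most $\pi M$. By Chebyshev's inequality, it is zero with probability at most $1/(\pi M)\le\varepsilon$. Hence Sum-Max is at least $(3-2\varepsilon)p^2$.

The ratio between the two bounds tends to 3 as $\varepsilon$ tends to zero. ∎

The Sum-Sum optimum consists of the $k$ facilities with the smallest total distance to the clients. By [17], it is a 3-approximation for each of Max-Sum, Sum-Max and Max-Max. Together with Theorems 4.1 and 4.2, this gives the following.

**Corollary 4.2.1.** Assume ETH, and let $k$ be part of the input. For every pair of the four objectives that includes Max-Sum or Sum-Max, the smallest constant simultaneous ratio achievable in polynomial time is exactly 3.

For instance, a committee within a factor 2 of both Max-Sum and Max-Max always exists [17], but under ETH no efficient algorithm can guarantee even $2.99$.

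## 5 Conclusion

We showed that one greedy rule approximates the Max objective within a constant for every nonnegative weighting of the ranks shared by the clients. It does so for all committee sizes at once, and it extends to individual cost limits. We also determined, under ETH, the approximation thresholds of Max-Sum and Sum-Max.

We have not determined the best constant for general ordered costs, which lies between 3 and $4e+5$ unless P = NP. Our analysis also needs the clients to share their weights, because Lemma 2.1 cancels the higher ranks of two different clients. Lemma 3.1 does not involve the weights, so it may still be useful when they differ. Finally, our guarantee concerns the largest client cost. It would be interesting to obtain a constant for the sum of the $l$ largest costs, uniformly in $l$ and in the weights.
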